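# A Short Proof of the Noise-Adaptive Convergence Rate of NABLA

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the convergence theorem of Li and Yuan for NABLA, a stochastic momentum method with blockwise left–right preconditioning. The theorem bounds the expected average gradient norm by $\mathcal O(T^{-1/2}\ln(e+T)+\sigma^{1/2}T^{-1/4}\ln^{1/2}(e+T))$. Our proof writes the update as an identity between three consecutive iterates and applies the descent lemma from the middle iterate to each of its neighbors. The function values then telescope, and one logarithmic sum controls the remaining errors. The argument uses the original assumptions and allows all block sizes and parameters. It covers the stepsize printed in the algorithm as well as the delayed stepsize used in the original proof. A few further lines remove the logarithm when $\sigma=0$.

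## 1 Introduction

The subject of this paper is the smooth, possibly nonconvex problem

$$
\min_{\mathbf X\in\mathbb R^{m\times n}} f(\mathbf X):=\mathbb E_{\xi\sim\mathcal D}[f(\mathbf X;\xi)],
$$

where $f$ is accessed through stochastic gradients of variance at most $\sigma^2$. Progress is measured by the expected norm of $\nabla f$, averaged over $T$ iterations.

Li and Yuan (2026) introduced NABLA for this problem. The method multiplies a momentum matrix on both sides by Shampoo-type factors and scales the result by an AdaGrad-type stepsize. Their main theorem gives the rate $\widetilde{\mathcal O}(T^{-1/2}+\sigma^{1/2}T^{-1/4})$ without knowledge of $\sigma$.

A proof has to deal with two obstacles. The momentum contains gradients from earlier points, and the preconditioner is correlated with the current sample. Li and Yuan derive a recursion for the inner product of the gradient with the search direction. They unroll it into geometrically weighted double sums, which they bound by several self-normalized estimates.

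This paper handles both obstacles with one identity. Write the update as $\mathbf X_{t+1}=\mathbf X_t-\mathcal A_t\mathbf M_t$, where $\mathcal A_t$ is linear and $\mathbf M_t=(1-\alpha)\mathbf M_{t-1}+\alpha\mathbf G_t$ averages the stochastic gradients. Then

$$
\alpha\mathcal A_{t-1}\mathbf G_t=(\mathbf X_t-\mathbf X_{t+1})+(1-\alpha)(\mathbf X_t-\mathbf X_{t-1})+(\mathcal A_{t-1}-\mathcal A_t)\mathbf M_t. \tag{1}
$$

Pair this identity with $\nabla f(\mathbf X_t)$. Unbiasedness applies on the left, since $\mathcal A_{t-1}$ is known before $\mathbf G_t$ is drawn. On the right, the descent lemma turns the first two terms into differences of function values. The last term is small because $\mathcal A_t$ changes slowly.

The contributions are the following.

- We prove the full theorem from two short lemmas. The argument needs no unrolled recursion, auxiliary iterate, or integral formula for matrix powers. Table 1 compares it with the original proof.
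- Li and Yuan specify the stepsize and the averaging coefficient in two ways each. Our proof covers all four combinations, including their Algorithm 1 as printed.
- As a by-product, we obtain the rate $\mathcal O(T^{-1/2})$ at $\sigma=0$, with no logarithm.

**Table 1: The two proofs, step by step.**

| Step | Li and Yuan (2026) | This paper |
|---|---|---|
| Momentum | recursion unrolled into double sums | identity (1), summed once |
| Stepsize | taken to be predictable | may depend on the current sample |
| Logarithmic sums | two normalizers and a coupling lemma | one normalizer |
| Matrix powers | integral formula and resolvent identity | comparison of entries in eigenbases |
| Noise dependence | bridge lemma, then an inequality for an auxiliary expectation | one pathwise quadratic inequality |
| Lemmas | four main and four supporting | two |

Section 2 discusses earlier work. Sections 3 and 4 recall the assumptions and the algorithm, Section 5 states the results, and Section 6 concludes. Appendix A contains the entire proof of the theorem.

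## 2 Related Work

We group earlier work by the type of preconditioner and indicate which ideas we borrow.

Unpreconditioned momentum methods are commonly analyzed through an extrapolated auxiliary iterate (Ghadimi, Feyzmahdavian, and Johansson 2014; Yang, Lin, and Li 2016). For constant $\mathcal A_t$, identity (1) is the heavy-ball recursion of Polyak (1964). Ghadimi et al. use convexity to bound $\langle\nabla f(x_t),x_t-x_{t-1}\rangle$ from below by $f(x_t)-f(x_{t-1})$, and then telescope. We use the corresponding upper bound, which holds up to a squared step by smoothness alone.

Scalar and coordinate-wise adaptive methods supply most of our tools. Ward, Wu, and Bottou (2020) proved a noise-adaptive rate for AdaGrad-Norm using the logarithmic sum that also appears here. Chen et al. (2019) analyzed Adam-type methods through their squared steps and the variation of their effective stepsizes. The closest precedent for (1) is due to Alacaoglu et al. (2020). They solve the momentum recursion for the stochastic gradient and thereby analyze nonconvex AMSGrad without an auxiliary iterate. Their decomposition telescopes inner products with the momentum, whereas ours passes directly to function values. Wang et al. (2023) replace the stepsize by its previous value, telescope the error, and then convert a weighted gradient bound into an unweighted one. We follow that plan, and our zero-noise refinement is modeled on their result. The corrected AdaGrad-Norm coefficient in NABLA comes from OptEMA (Yuan 2026a).

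One-sided matrix methods with noise-adaptive rates include OptMuon (Yuan 2026b). Gratton and Toint (2026) give a common nonconvex theory for AdaGrad and Muon variants.

Two-sided methods include Shampoo (Gupta, Koren, and Singer 2018), an AdamW-style version of which was analyzed by Li, Dong, and Lin (2026). For NABLA itself, the only earlier proof we know is that of Li and Yuan (2026). The algorithm and Theorem 1 are theirs, as is the use of the previous preconditioner together with an $\mathcal O(\beta_t)$ variation bound. Our Lemma 1 is a version of their preliminary lemma, and we prove it in full. Its matrix estimate is a case of a classical Lipschitz bound in the Frobenius norm (see Kittaneh 1985).

## 3 Preliminaries

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_{\rm sp}$ is the spectral norm. The samples $\xi_1,\xi_2,\dots$ are i.i.d., and $\mathcal F_t$ is the sigma-algebra generated by the first $t$ of them. The map $\mathcal P_k$ keeps the consecutive $k\times k$ diagonal blocks of a square matrix, the last of which may be smaller, and sets the other entries to zero. It preserves positive semidefiniteness and does not increase $\|\cdot\|$.

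The assumptions are those of Li and Yuan.

**Assumption 1 (Lower-Bounded Objective).** *We have $f\ge f_*$ for some $f_*\in\mathbb R$.*

**Assumption 2 (Unbiasedness and Bounded Variance).** *At each $\mathbf X$, $\mathbb E[\nabla f(\mathbf X;\xi)]=\nabla f(\mathbf X)$ and $\mathbb E\|\nabla f(\mathbf X;\xi)-\nabla f(\mathbf X)\|^2\le\sigma^2$.*

**Assumption 3 (Smoothness).** *The gradient $\nabla f$ is $L$-Lipschitz in the norm $\|\cdot\|$.*

**Assumption 4 (Spectral Boundedness).** *For all $\mathbf X$ and $\xi$, $\|\nabla f(\mathbf X;\xi)\|_{\rm sp}\le G$.*

We use Assumption 4 only through the bound $\|\nabla f(\mathbf X;\xi)\|\le\hat G:=\sqrt{\min\{m,n\}}\,G$. By unbiasedness $\|\nabla f\|\le\hat G$ as well, so $f$ is $\hat G$-Lipschitz.

Integrating Assumption 3 along a segment gives the descent lemma,

$$
\langle\nabla f(\mathbf X),\mathbf X-\mathbf Y\rangle\le f(\mathbf X)-f(\mathbf Y)+\tfrac L2\|\mathbf X-\mathbf Y\|^2. \tag{2}
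$$

For $x,c,d\ge0$, the quadratic formula gives

$$
x^2\le cx+d\quad\Longrightarrow\quad x\le c+\sqrt d. \tag{3}
$$

## 4 The NABLA Algorithm

**Algorithm 1: NABLA$(k_1,k_2)$ (Li and Yuan 2026).** Fix $\mathbf X_1\in\mathbb R^{m\times n}$, block sizes $1\le k_1\le m$ and $1\le k_2\le n$, and parameters $\theta,\varepsilon>0$, $\alpha\in(0,1]$, and $p,q\ge0$ with $p+q=\frac12$. Start from $\mathbf X_0=\mathbf X_1$, $\gamma_0=1$, and zero matrices $\mathbf M_0,\mathbf L_0,\mathbf R_0$. For $t\ge1$, compute

$$
\begin{aligned}
\mathbf G_t&=\nabla f(\mathbf X_t;\xi_t),\qquad \beta_t=\gamma_{t-1},\\
\mathbf M_t&=(1-\alpha)\mathbf M_{t-1}+\alpha\mathbf G_t,\\
\mathbf L_t&=(1-\beta_t)\mathbf L_{t-1}+\beta_t\mathcal P_{k_1}(\mathbf G_t\mathbf G_t^\top),\\
\mathbf R_t&=(1-\beta_t)\mathbf R_{t-1}+\beta_t\mathcal P_{k_2}(\mathbf G_t^\top\mathbf G_t),\\
\gamma_t&=\Bigg(\frac{1+\frac1t\sum_{j=1}^t\|\mathbf M_j\|^2}{1+\sum_{j=1}^t\|\mathbf M_j\|^2}\Bigg)^{1/2},\\
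\mathbf X_{t+1}&=\mathbf X_t-\theta\gamma_t(\mathbf L_t+\varepsilon\mathbf I)^{-p}\,\mathbf M_t\,(\mathbf R_t+\varepsilon\mathbf I)^{-q}.
\end{aligned}
$$

### 4.1 Closed-Loop Scalar Coefficients

Put $S_t:=1+\sum_{j=1}^t\|\mathbf M_j\|^2$, with $S_0=1$. The stepsize above involves $\mathbf M_t$, so in general it is not $\mathcal F_{t-1}$-measurable. The proofs of Li and Yuan work instead with the predictable stepsize $\gamma_t=S_{t-1}^{-1/2}$. Their Section 4.1 also takes $\beta_t=\rho_{t-1}$, where $\rho_0=1$ and $\rho_t$ is given by the displayed formula for $\gamma_t$ with $\mathbf G_j$ in place of $\mathbf M_j$.

We analyze Algorithm 1 as displayed. Appendix B.2 checks that the same proof covers either or both of these substitutions.

### 4.2 The Bilateral Preconditioner

For $t\ge0$, let $\tilde{\mathbf L}_t:=\mathbf L_t+\varepsilon\mathbf I$ and $\tilde{\mathbf R}_t:=\mathbf R_t+\varepsilon\mathbf I$, and define linear maps on $\mathbb R^{m\times n}$ by

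$$
\mathcal Q_t\mathbf Y:=\tilde{\mathbf L}_t^{-p}\,\mathbf Y\,\tilde{\mathbf R}_t^{-q},\qquad \mathcal A_t:=\theta\gamma_t\mathcal Q_t.
$$

Both are $\mathcal F_t$-measurable. The relation $\mathcal A_t\mathbf M_t=\mathbf X_t-\mathbf X_{t+1}$ holds for all $t\ge0$, with both sides zero at $t=0$.

## 5 Convergence Guarantees

**Notation.** Assumptions 1–4 are in force, and $T\ge1$ is fixed. We abbreviate $\nabla_t:=\nabla f(\mathbf X_t)$ and $\sum_t:=\sum_{t=1}^T$. The relation $x\lesssim y$ means $x\le Cy$, where $C>0$ depends only on $f(\mathbf X_1)-f_*$, $L$, $\hat G$, $\theta$, $\alpha$, and $\varepsilon$. In particular, $C$ is independent of $T$, $\sigma$, and the block sizes.

The first lemma records properties of the recursions that hold on every trajectory.

**Lemma 1 (Preliminary Bounds; proof in Appendix A.1).** *For all $t\ge1$:*

*(a) $\|\mathbf M_t\|\le\hat G$ and $S_t\le1+\sum_{j=1}^t\|\mathbf G_j\|^2$.*

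*(b) $\gamma_t\le\gamma_{t-1}\le1$ and $1\le\gamma_t^2S_t\le\kappa:=1+\hat G^2$.*

*(c) $\mathcal Q_t$ is self-adjoint with eigenvalues in $[(\varepsilon+\hat G^2)^{-1/2},\varepsilon^{-1/2}]$, and so is $\mathcal Q_0$.*

*(d) $\|(\mathcal Q_t-\mathcal Q_{t-1})\mathbf Y\|\le\hat G^2\varepsilon^{-3/2}\beta_t\|\mathbf Y\|$ for every $\mathbf Y$.*

With these bounds, summing identity (1) controls the gradients, each weighted by the previous stepsize.

**Lemma 2 (Logarithmic Bound; proof in Appendix A.2).** *The sum $H:=\sum_t\gamma_{t-1}\|\nabla_t\|^2$ satisfies*

$$
\mathbb EH\lesssim1+\mathbb E\ln S_T\lesssim\ln(e+T).
$$

One application of (3) removes the weights and gives the main theorem of Li and Yuan.

**Theorem 1 (Noise-Adaptive Convergence; proof in Appendix A.3).** *Suppose that Assumptions 1–4 hold. For every $T\ge1$, the iterates of Algorithm 1 obey*

$$
\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla f(\mathbf X_t)\|\Big]\lesssim T^{-1/2}\ln(e+T)+\sigma^{1/2}T^{-1/4}\ln^{1/2}(e+T).
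$$

*The left side equals $\mathbb E\|\nabla f(\mathbf X_J)\|$ when $J$ is uniform on $\{1,\dots,T\}$ and independent of the samples.*

The theorem uses only the bound $\mathbb EH\lesssim\ln(e+T)$. The first inequality of Lemma 2 gives slightly more.

**Corollary 1 (No Logarithm at Zero Noise; proof in Appendix B.1).** *With $b:=1+\sigma\sqrt T$, the left side in Theorem 1 is $\lesssim\sqrt{b\ln(eb)/T}$. For $\sigma=0$ it is $\lesssim T^{-1/2}$.*

## 6 Conclusion

The noise-adaptive rate of NABLA follows from a perturbed heavy-ball identity, the descent lemma applied to both neighboring iterates, and one logarithmic sum. The blockwise bilateral structure enters only through parts (c) and (d) of Lemma 1. The proof therefore applies to any adapted self-adjoint preconditioner whose spectrum stays in a fixed compact subset of $(0,\infty)$ and whose change at step $t$ is $\mathcal O(\gamma_{t-1})$.

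# Appendix

Appendix A proves the two lemmas and the theorem. Appendix B treats the corollary and the alternative coefficients. For fixed $T$, all random variables below are bounded, so every expectation is finite.

## A Proofs for Section 5

### A.1 Proof of Lemma 1

**Part (a).** By convexity, $\|\mathbf M_j\|^2\le(1-\alpha)\|\mathbf M_{j-1}\|^2+\alpha\|\mathbf G_j\|^2$. Induction gives the first claim. Summing over $j\le t$ gives $\alpha\sum_{j\le t}\|\mathbf M_j\|^2\le\alpha\sum_{j\le t}\|\mathbf G_j\|^2$, which is the second.

**Part (b).** We have $\gamma_t^2=1-(1-1/t)(1-1/S_t)$, and both factors are nonnegative and nondecreasing in $t$. Also, $\gamma_t^2S_t=1+(S_t-1)/t$ lies in $[1,\kappa]$ by (a).

**Part (c).** Since $\beta_t\in[0,1]$, the matrices $\mathbf L_t$ and $\mathbf R_t$ are convex combinations of positive semidefinite matrices of norm at most $\hat G^2$. Let $(\lambda_i,u_i)$ and $(\mu_j,v_j)$ be their orthonormal eigenpairs, so that $\lambda_i,\mu_j\in[0,\hat G^2]$. The matrices $u_iv_j^\top$ form an orthonormal eigenbasis of $\mathcal Q_t$, with eigenvalues $(\lambda_i+\varepsilon)^{-p}(\mu_j+\varepsilon)^{-q}$. Now use $p+q=\frac12$.

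**Part (d).** Let $s\ge0$, and let $\mathbf U,\mathbf V\succeq\varepsilon\mathbf I$ have orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\mu_j,v_j)$. The scalar mean value theorem gives

$$
|u_i^\top(\mathbf U^{-s}-\mathbf V^{-s})v_j|=|\lambda_i^{-s}-\mu_j^{-s}|\,|u_i^\top v_j|\le s\varepsilon^{-s-1}|u_i^\top(\mathbf U-\mathbf V)v_j|.
$$

Squaring and summing over $i,j$ yields $\|\mathbf U^{-s}-\mathbf V^{-s}\|\le s\varepsilon^{-s-1}\|\mathbf U-\mathbf V\|$. By their recursions, $\mathbf L_t-\mathbf L_{t-1}$ and $\mathbf R_t-\mathbf R_{t-1}$ have norm at most $2\hat G^2\beta_t$. Hence

$$
(\mathcal Q_t-\mathcal Q_{t-1})\mathbf Y=(\tilde{\mathbf L}_t^{-p}-\tilde{\mathbf L}_{t-1}^{-p})\mathbf Y\tilde{\mathbf R}_t^{-q}+\tilde{\mathbf L}_{t-1}^{-p}\mathbf Y(\tilde{\mathbf R}_t^{-q}-\tilde{\mathbf R}_{t-1}^{-q})
$$

has norm at most $(p+q)\varepsilon^{-3/2}\cdot2\hat G^2\beta_t\|\mathbf Y\|$. ∎

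### A.2 Proof of Lemma 2

Let $W:=\sum_t\gamma_t^2\|\mathbf M_t\|^2$. By Lemma 1(b) and the inequality $1-1/x\le\ln x$,

$$
W\le\kappa\sum_t\frac{S_t-S_{t-1}}{S_t}\le\kappa\ln S_T. \tag{4}
$$

Apply $\mathcal A_{t-1}$ to $\alpha\mathbf G_t=\mathbf M_t-(1-\alpha)\mathbf M_{t-1}$, and use $\mathcal A_j\mathbf M_j=\mathbf X_j-\mathbf X_{j+1}$ for $j=t-1$ and $j=t$. This proves identity (1):

$$
\alpha\mathcal A_{t-1}\mathbf G_t=(\mathbf X_t-\mathbf X_{t+1})+(1-\alpha)(\mathbf X_t-\mathbf X_{t-1})+(\mathcal A_{t-1}-\mathcal A_t)\mathbf M_t.
$$

Take the inner product with $\nabla_t$, apply (2) with $\mathbf X=\mathbf X_t$ and $\mathbf Y=\mathbf X_{t\pm1}$, and sum over $t$. Writing $f_t:=f(\mathbf X_t)$ and recalling that $\mathbf X_0=\mathbf X_1$, we get

$$
\begin{aligned}
\alpha\sum_t\langle\nabla_t,\mathcal A_{t-1}\mathbf G_t\rangle\le{}&\alpha(f_1-f_T)+(f_T-f_{T+1})+L\sum_t\|\mathbf X_{t+1}-\mathbf X_t\|^2\\
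&+\sum_t\|\nabla_t\|\,\|(\mathcal A_{t-1}-\mathcal A_t)\mathbf M_t\|.
\end{aligned} \tag{5}
$$

Lemma 1(a)–(c) gives $\|\mathbf X_{t+1}-\mathbf X_t\|\lesssim\gamma_t\|\mathbf M_t\|\le\hat G$. Since $f_T\ge f_*$ and $f$ is $\hat G$-Lipschitz, the first line on the right of (5) is $\lesssim1+W$.

For the second line, write

$$
\mathcal A_{t-1}-\mathcal A_t=\theta(\gamma_{t-1}-\gamma_t)\mathcal Q_{t-1}+\theta\gamma_t(\mathcal Q_{t-1}-\mathcal Q_t).
$$

By Lemma 1, $\|\nabla_t\|\le\hat G$, and $\beta_t=\gamma_{t-1}$, that line is

$$
\lesssim\sum_t(\gamma_{t-1}-\gamma_t)+\sum_t\gamma_{t-1}\|\nabla_t\|\cdot\gamma_t\|\mathbf M_t\|\le1+\sqrt{HW}.
$$

The last step uses Cauchy–Schwarz and $\gamma_{t-1}^2\le\gamma_{t-1}$.

On the left of (5), $\nabla_t$ and $\mathcal A_{t-1}$ are $\mathcal F_{t-1}$-measurable. Unbiasedness and Lemma 1(c) therefore give

$$
\mathbb E\sum_t\langle\nabla_t,\mathcal A_{t-1}\mathbf G_t\rangle=\mathbb E\sum_t\langle\nabla_t,\mathcal A_{t-1}\nabla_t\rangle\ge\theta(\varepsilon+\hat G^2)^{-1/2}\,\mathbb EH.
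$$

Taking expectations in (5) and using Cauchy–Schwarz again, we obtain

$$
\mathbb EH\lesssim1+\mathbb EW+\sqrt{\mathbb EW}\sqrt{\mathbb EH}.
$$

By (3) with $x=\sqrt{\mathbb EH}$, this implies $\mathbb EH\lesssim1+\mathbb EW$. The lemma follows from (4) and $S_T\le1+T\hat G^2$. ∎

### A.3 Proof of Theorem 1

Let $a:=(\sum_t\|\nabla_t\|^2)^{1/2}$ and $\nu:=(\sum_t\|\mathbf G_t-\nabla_t\|^2)^{1/2}$. Assumption 2 and Jensen's inequality give $\mathbb E\nu\le\sigma\sqrt T$. Lemma 1(a) and the triangle inequality give $\sqrt{S_T}\le1+a+\nu$. By Lemma 1(b), each weight in $H$ is at least $\gamma_T\ge S_T^{-1/2}$. Thus, on every trajectory,

$$
a^2\le H\sqrt{S_T}\le Ha+H(1+\nu).
$$

By (3), $a\le H+\sqrt{H(1+\nu)}$. Cauchy–Schwarz then yields

$$
\mathbb Ea\le\mathbb EH+\sqrt{(1+\sigma\sqrt T)\,\mathbb EH}. \tag{6}
$$

Since $\frac1T\sum_t\|\nabla_t\|\le a/\sqrt T$, inserting the bound $\mathbb EH\lesssim\ln(e+T)$ of Lemma 2 proves the rate. The statement about $\mathbf X_J$ follows by conditioning on the samples. ∎

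## B Complements

### B.1 Proof of Corollary 1

Keep the notation of A.3 and set $z:=b+\mathbb Ea\ge1$, so that $\mathbb E\sqrt{S_T}\le z$. Jensen's inequality gives $\mathbb E\ln S_T\le2\ln z$, and Lemma 2 gives $\mathbb EH\lesssim\ln(ez)\le2\sqrt z$. By (6),

$$
z\lesssim b+\mathbb EH\lesssim b+\sqrt z.
$$

Hence $z\lesssim b$ by (3) and $b\ge1$. It follows that $\mathbb EH\lesssim\ln(eb)\le b$, and (6) becomes $\mathbb Ea\lesssim\sqrt{b\ln(eb)}$. Dividing by $\sqrt T$ finishes the proof. ∎

### B.2 The Alternative Coefficients

The proofs above use only three properties of the coefficients:

1. $\gamma_t$ and $\beta_t$ are $\mathcal F_t$-measurable.
2. Lemma 1(b) holds.
3. $0\le\beta_t\le1$ and $\beta_t\lesssim\gamma_{t-1}$.

The first is clear for every choice in Section 4.1, and Lemma 1(a) does not depend on the choice. The stepsize $\gamma_t=S_{t-1}^{-1/2}$, with $\gamma_0=1$, has the second property because $1\le S_{t-1}\le S_t\le\kappa S_{t-1}$.

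The third property is immediate for $\beta_t=\gamma_{t-1}$. For $\beta_t=\rho_{t-1}$, note that $\rho_0=\gamma_0=1$ and $0<\rho_t\le1$. With either stepsize, for $t\ge1$,

$$
\rho_t^2\le\frac{\kappa}{1+\sum_{j=1}^t\|\mathbf G_j\|^2}\le\frac{\kappa}{S_t}\le\kappa\gamma_t^2.
$$

Theorem 1 and Corollary 1 therefore hold for all four combinations. ∎
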